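\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem*{Example}{Example}
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathrm{bp},\varepsilon}
\newcommand{\la}{\mathrm{la},\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limitations of Deep Learning for Inverse Problems with a Fixed Sampling Operator}
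\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Fono and Kutyniok proved that no Banach-Mazur computable function approximates the solution maps of basis pursuit and square-root lasso with error below $1/4$ and $1/8$, respectively, when the sampling operator is part of the input. We prove that larger barriers already occur for a single, exactly known operator with condition number one. Such operators exist in all dimensions $3\le m<N$, and they include standard partial Fourier matrices. A partial Fourier matrix with a symmetric mask, in particular any partial Walsh-Hadamard matrix, has a computable basis pursuit solution map if and only if the mask is a coset of a subgroup. The phenomenon requires complex data and three measurements: for real data, or for $m\le2$, every fixed computable operator admits a computable solution map. Finally, for variable operators we replace the bounds $1/4$ and $1/8$ by the exact values.
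\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} impossibility theorem for a class of problems need not say anything about an individual member of the class. It may happen that every member has an algorithm of its own, and that only the passage from the member to its algorithm is not effective. The distinction matters in signal processing. A measurement device is designed once, and its reconstruction software has to work for this device only.

\subsection{Deep Learning}
Learned reconstruction follows the same pattern. A neural network is typically trained for one sampling operator $A$, such as the subsampled Fourier transform of a magnetic resonance scanner, and afterwards receives only the measurements $y$. Sparse regularization by basis pursuit \cite{CRT} or square-root lasso \cite{BCW} provides a standard target for such a network.

\subsection{Digital Computations of Continuous Models}
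A digital computer can access a real or complex input only through approximations. It is known that this prevents the accurate computation of minimizers of the two problems when the input is the pair $(A,y)$ \cite{BHV,CAH,BFK}. The constructions perturb $A$ so that the preference between two columns is reversed. They give no information once $A$ is built into the algorithm.

\subsection{Contributions}
Our starting point is the main theorem of Boche, Fono and Kutyniok \cite[Theorem~IV.1]{BFK}. It concerns complex inputs with $\|A\|\le K$ and $\|y\|\le 1$, for large $K$. No Banach-Mazur computable function has uniform error below $1/4$ for basis pursuit with $\varepsilon\in(0,1/4)$, or below $1/8$ for the lasso with rational $\lambda\in(0,5/4)$. In Section~III-B these authors also formulate the task for a fixed operator, which their theorem does not decide. We therefore ask:
\begin{center}
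\textit{Does the barrier persist for algorithms and networks tailored to one known sampling operator?}
\end{center}
Our results are as follows.
\begin{itemize}
\item For all $3\le m<N$, one matrix with orthogonal rows of equal length exceeds both bounds of \cite{BFK}, simultaneously for all parameters considered there. Its barrier is essentially at least $\sqrt{1-m/N}$ times the error of the constant output $0$ (Theorem~\ref{thm:fixed}).
\item Barriers occur for low-pass, Walsh-Hadamard and random Fourier sampling. For symmetric masks we obtain a complete classification (Theorem~\ref{thm:fourier}).
\item No fixed computable operator has a barrier if the data are real or if $m\le 2$ (Theorem~\ref{thm:positive}).
\item On the input domain of \cite{BFK} we find the optimal error for all $m<N$ and all $K$ (Theorem~\ref{thm:exact}).
\end{itemize}

\subsection{Related Work}
Bastounis, Hansen and Vla\v{c}i\'c \cite{BHV} studied the best achievable accuracy under the name breakdown epsilon. They constructed classes of real pairs $(A,y)$ on which it is positive, even under the robust null space property. Colbrook, Antun and Hansen \cite{CAH} obtained such barriers for the training of neural networks, again on classes in which $A$ varies. Both works also treat randomized algorithms, which we do not consider. Exact thresholds on specially constructed classes appear in \cite{BHV,WAH}. Gazdag and Hansen \cite{GH} prove barriers for a different task, the computation of an optimal decoder from a training set. We know of no earlier non-approximability theorem for the minimizers of either problem with a fixed operator.

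On the positive side, metric projections in polyhedral norms have continuous piecewise affine selections \cite{FL}. Wind, Antun and Hansen \cite{WAH} approximate a minimizer of real basis pursuit with $\varepsilon=0$, with constants depending on $A$, and show that this dependence cannot be removed. Thus the real case of Theorem~\ref{thm:positive} is essentially known for $\varepsilon=0$. Stability of the real square-root lasso under regularity assumptions is studied in \cite{BBH}.

Several of our tools have predecessors. Input sequences with a common limit and separated solutions are the basis of \cite{BHV,CAH,BFK}, and Lemma~\ref{lem:nonapprox} is a version of this argument without loss in the constant. The lower bounds in Theorem~\ref{thm:exact} use one-row matrices as in \cite{CAH,BFK}. Our main tool, Lemma~\ref{lem:phase}, was suggested by the known discontinuity of the geometric median of four nearly collinear points; see \cite{DK}. The matrices $M(p)$ in Section~\ref{sec:positive} come from Elfving's theory of optimal designs \cite{Elf}.

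\subsection{Impact}
Specializing an algorithm to its measurement device does not in general remove the barrier. Moreover, our lower bounds apply to every continuous function. For the operators above, a network with a continuous activation function and a smaller uniform error does not exist, whatever its size and its real weights. This is compatible with the existence theorem in \cite{CAH}, which concerns finitely many measurement vectors.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notions of computability and Section~\ref{sec:inverse} the problem setting. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:discussion} discusses their scope.

\section{Preliminaries from the Theory of Computation}\label{sec:prelim}

We use the standard definitions of computable analysis \cite{PER,Wei}.

\subsection{Computable Numbers and Sequences}
A real sequence $(x_n)$ is \emph{computable} if some Turing machine maps each pair $(n,k)$ to a rational number within $2^{-k}$ of $x_n$. A number is computable if the corresponding constant sequence is. The computable real numbers form a real closed field $\R_c$ \cite{Rice}. Complex vectors and matrices are treated through their real coordinates.

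\subsection{Computable Functions}
A function is \emph{Borel-Turing computable} if one Turing machine approximates its value to any requested precision, given access to arbitrarily precise approximations of a computable argument. It is \emph{Banach-Mazur computable} if it maps computable sequences to computable sequences. The first property implies the second.

Let $\Xi:D\rightrightarrows\C^N$ be a multi-valued map with nonempty values, defined on a subset of a Euclidean space. A \emph{selection} of $\Xi$ is a function $\Xi^s$ with $\Xi^s(\omega)\in\Xi(\omega)$ for all $\omega\in D$.

\begin{Definition}\label{def:barrier}
The \emph{barrier} $E(\Xi,D)\in[0,\infty]$ is the infimum of all $r\ge0$ for which at least one of the following holds.
\begin{enumerate}[(a)]
\item For every computable sequence $(\omega_n)\subset D$ there is a computable sequence $(x_n)$ with $\dist(x_n,\Xi(\omega_n))\le r$ for all $n$.
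\item There is a continuous $\Phi:D\to\C^N$ with $\dist(\Phi(\omega),\Xi(\omega))\le r$ for all $\omega\in D$.
\end{enumerate}
\end{Definition}

\begin{Remark}\label{rem:meaning}
If $\Xi^s$ is any selection and $\sup_D\|\Xi^s-\Phi\|<E(\Xi,D)$, then $\Phi$ is neither Banach-Mazur computable nor continuous. Hence a lower bound on $E$ implies a statement of the form proved in \cite{BFK}. It also applies to Turing machines whose output may depend on the approximations supplied for the input, since running such a machine along a computable sequence gives (a).
\end{Remark}

\section{Inverse Problems}\label{sec:inverse}

\subsection{Inverse Problems in Imaging}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\ip{x}{z}=\sum_jx_j\overline{z_j}$, and $e_j$ for the canonical basis vectors. Given $A\in\C^{m\times N}$ and $y\in\C^m$, \emph{basis pursuit} and the (square-root) \emph{lasso} have the solution sets
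\begin{align*}
\Xi_{\bp}(A,y)&=\argmin_{x\in\C^N}\{\|x\|_1:\|Ax-y\|\le\varepsilon\},&&\varepsilon\ge0,\\
\Xi_{\la}(A,y)&=\argmin_{x\in\C^N}\ \lambda\|x\|_1+\|Ax-y\|,&&\lambda>0.
\end{align*}
An input is \emph{feasible} if its solution set is nonempty.

Let $G$ be an abelian group of order $N$ with characters $\chi_k$, $k\in\widehat G$, where $\widehat G$ is written additively. A nonempty \emph{mask} $\Omega\subseteq\widehat G$ defines the partial Fourier matrix
\[
F_\Omega=N^{-1/2}\big(\overline{\chi_k(g)}\big)_{k\in\Omega,\,g\in G}.
\]
It is computable and has orthonormal rows. Products of cyclic groups give the usual discrete Fourier transforms, and $G=\Z_2^\nu$ gives the Walsh-Hadamard transform. We call $\Omega$ \emph{symmetric} if $\Omega-k=k-\Omega$ for some $k\in\Omega$. For $G=\Z_2^\nu$ every mask is symmetric.

\subsection{Our Problem Setting}
Let $(P,\mu)$ stand for $(\bp)$ or $(\la)$. We study two quantities:
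\begin{itemize}
\item $E_{P,\mu}(A)$, the barrier of $y\mapsto\Xi_{P,\mu}(A,y)$ on the feasible $y\in\C^m$ with $\|y\|\le1$;
\item $E_{P,\mu}[K]$, the barrier of $\Xi_{P,\mu}$ on the feasible pairs with $\|A\|\le K$ and $\|y\|\le1$.
\end{itemize}
The second corresponds to the setting of \cite{BFK}. If $A$ is computable and $\|A\|\le K$, then $E_{P,\mu}(A)\le E_{P,\mu}[K]$.

\section{Main Result}\label{sec:main}

Our main theorem shows that a single operator suffices.

\begin{Theorem}\label{thm:fixed}
Let $3\le m<N$, let $0<R<\sqrt{N-m}$, and let $\sigma>0$ be computable. There is a computable matrix $A\in\R^{m\times N}$ with $AA^*=\sigma^2I$ such that
\begin{align*}
E_{\bp}(A)&\ge(1-\varepsilon)R/\sigma&&\text{for all }\varepsilon\in[0,1),\\
E_{\la}(A)&\ge R/\sigma&&\text{for all }\lambda\in\big(0,\sigma/\sqrt{N-m+3}\big).
\end{align*}
\end{Theorem}

\begin{Remark}
Take $\sigma=\frac54\sqrt{N-m+3}$ and $R=0.99\sqrt{N-m}$. The two bounds then exceed $0.29$ for all $\varepsilon<1/4$ and $0.39$ for all $\lambda<5/4$. Thus both conclusions of \cite[Theorem~IV.1]{BFK} hold for one matrix, with larger constants.

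The bounds are asymptotically optimal as $m/N\to0$. Indeed, let $AA^*=\sigma^2I$ and $\|y\|\le1$. Comparison with $(1-\varepsilon)\sigma^{-2}A^*y$ shows that all minimizers satisfy $\|x\|\le\|x\|_1\le(1-\varepsilon)\sqrt N/\sigma$, where $\varepsilon=0$ for the lasso. This bounds the error of the constant output $0$.
\end{Remark}

The matrix in Theorem~\ref{thm:fixed} is designed for the purpose. The next result concerns matrices in common use.

\begin{Theorem}\label{thm:fourier}
\begin{enumerate}[(1)]
\item Let $\Omega\subseteq\widehat G$ be symmetric. If $\Omega$ is a coset of a subgroup, then $\Xi_{\bp}(F_\Omega,\cdot)$ and $\Xi_{\la}(F_\Omega,\cdot)$ have continuous, Borel-Turing computable selections for all computable $\varepsilon$ and $\lambda$. Otherwise,
\[
E_{\bp}(F_\Omega)\ge\frac{1-\varepsilon}2\quad\text{and}\quad E_{\la}(F_\Omega)\ge\frac12
\]
for all $\varepsilon\in[0,1)$ and $\lambda\in(0,N^{-1/2})$.
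\item Let $G=\Z_N$ with $N$ a power of two, and let $5\le\bar m\le N/2$. Let $\Omega$ contain each frequency independently with probability $\bar m/N$. With probability at least $1-e^{-c\bar m}$, where $c>0$ is an absolute constant,
\[
E_{\bp}(F_\Omega)\ge\frac{1-\varepsilon}4\sqrt{\frac N{\bar m}}\quad\text{and}\quad E_{\la}(F_\Omega)\ge\frac14\sqrt{\frac N{\bar m}}
\]
for all $\varepsilon\in[0,1)$ and $\lambda\in(0,\sqrt{2/N})$.
\end{enumerate}
\end{Theorem}

For instance, the lower bounds in (1) apply to every low-pass mask $\{-f,\dots,f\}\subset\Z_N$ with $3\le2f+1<N$. We show next that Theorem~\ref{thm:fixed} needs both complex measurements and $m\ge3$.

\begin{Theorem}\label{thm:positive}
Let $A\in\C^{m\times N}$, $\varepsilon\ge0$ and $\lambda>0$ be computable. Assume one of the following:
\begin{enumerate}[(i)]
\item $A$ is real and the measurements are restricted to $\R^m$;
\item $m\le2$;
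\item any two columns of $A$ are linearly dependent or orthogonal.
\end{enumerate}
Then $\Xi_{\bp}(A,\cdot)$ and $\Xi_{\la}(A,\cdot)$ have selections that are continuous and Borel-Turing computable on the set of all feasible measurements.
\end{Theorem}

Finally, we return to variable operators and determine the barriers exactly.

\begin{Theorem}\label{thm:exact}
Let $1\le m<N$, $K>0$ and $\varepsilon\in[0,1)$, and let $\lambda>0$ be computable. Put $n=\min\{N,\lfloor K^2/\lambda^2\rfloor\}$. Then $E_{\bp}[K]=\infty$ and
\[
E_{\la}[K]=\begin{cases}0,&K\le\lambda,\\ 1/(2\lambda),&\lambda<K<\sqrt2\,\lambda,\\ \lambda^{-1}\sqrt{1-1/n},&K\ge\sqrt2\,\lambda.\end{cases}
\]
Every accuracy $r>E_{\la}[K]$ is achieved by a ReLU network with rational weights.
\end{Theorem}

\subsection{Proof of Banach-Mazur Non-Approximability}

\subsubsection{Architecture of the Proof}
The lower bounds for fixed operators are obtained in three steps.
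\begin{itemize}
\item Lemma~\ref{lem:nonapprox} reduces them to finding input sequences with a common limit whose solutions stay apart.
\item Lemma~\ref{lem:phase} constructs such sequences without changing $A$. We multiply a nonnegative signal entrywise by $\one+itv$ with $v$ real. The $\ell_1$-norm changes only to second order in $t$, and this term forces the minimizers to put mass where $v^2$ is large.
\item Different choices of $v$ then drive the minimizers to different parts of the limiting solution set.
\end{itemize}

\begin{Example}
Let $G=\Z_4$, $\Omega=\{-1,0,1\}$ and $\varepsilon=0$. The kernel of $F_\Omega$ is spanned by $(1,-1,1,-1)$. For real $t\ne0$, the function $c\mapsto|1+it+c|+|1-it+c|+2|c|$ on $\C$ has its unique minimum at $0$. Hence
\[
(1+it,\,0,\,1-it,\,0)\quad\text{and}\quad(0,\,1+it,\,0,\,1-it)
\]
are the unique basis pursuit solutions for their respective measurements. As $t\to0$ these measurements have the same limit, while the distance between the solutions tends to $2$.
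\end{Example}

\subsubsection{Non-Approximability Lemma}
For nonempty sets $S_1,\dots,S_L\subset\C^N$ put
\[
\rad(S_1,\dots,S_L)=\inf_{q\in\C^N}\max_\ell\dist(q,S_\ell).
\]
We identify points with singletons. The mean of $\|q-e_j\|^2$ over $j\le d$ is minimal at the barycenter, which is equidistant from the $e_j$. Therefore
\begin{equation}\label{eq:simplex}
\rad(e_1,\dots,e_d)=\sqrt{1-1/d}.
\end{equation}

\begin{Lemma}\label{lem:nonapprox}
Let $\Xi:D\rightrightarrows\C^N$ and $\omega^*\in D$. For $\ell=1,\dots,L$, let $(\omega^\ell_k)_k\subset D$ be a computable sequence with $\|\omega^\ell_k-\omega^*\|\le C2^{-k}$. Suppose that $\Xi(\omega^*)$ and all $\Xi(\omega_k^\ell)$ lie in one ball, and that $S_\ell$ contains all cluster points of all sequences $x_k\in\Xi(\omega^\ell_k)$. Then
\[
E(\Xi,D)\ge\rad(S_1,\dots,S_L).
\]
\end{Lemma}

\begin{proof}
Write $\varrho=\rad(S_1,\dots,S_L)$ and let $r<\varrho$. A function $\Phi$ as in Definition~\ref{def:barrier}(b) would satisfy $\dist(\Phi(\omega^*),S_\ell)\le r$ for all $\ell$, which is impossible. It remains to exclude (a).

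\textbf{Part 1: Encoding.}
Fix a rational $\eta>0$ with $r+3\eta<\varrho$. By compactness there is $k_0$ such that $\Xi(\omega^\ell_k)$ lies in the $\eta$-neighborhood of $S_\ell$ for all $\ell$ and all $k\ge k_0$. Let $Q$ be a finite set of rational vectors that is $\eta$-dense in the closed $r$-neighborhood of the given ball. For each $q\in Q$ fix $\ell(q)$ with $\dist(q,S_{\ell(q)})\ge\varrho$. These finitely many data can be built into a Turing machine. Define
\[
\hat\omega_n=\begin{cases}\omega^{\ell(q)}_{k_0+s},&\text{if machine $n$ on input $n$ halts after exactly $s$ steps with output $q\in Q$},\\ \omega^*,&\text{otherwise}.\end{cases}
\]
The point $\omega^*$ is computable, being an effective limit. After simulating $j$ steps we either know which case applies, or we know that $\|\hat\omega_n-\omega^*\|\le C2^{-j}$. Hence $(\hat\omega_n)$ is a computable sequence.

\textbf{Part 2: Diagonalization.}
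Suppose that $(x_n)$ is computable and $\dist(x_n,\Xi(\hat\omega_n))\le r$ for all $n$. Then some machine computes, for each $n$, a point $q_n\in Q$ with $\|q_n-x_n\|<2\eta$. Let $n$ be the index of this machine. By construction $\hat\omega_n=\omega_k^{\ell(q_n)}$ for some $k\ge k_0$. Thus $\dist(q_n,S_{\ell(q_n)})\le2\eta+r+\eta<\varrho$, a contradiction.
\end{proof}

\subsubsection{Construction of Input Sequences}
Let $J$ be a set of $n\ge1$ column indices. We extend vectors in $\R^J$ by zero, write $\one$ for the indicator of $J$, and multiply vectors entrywise. For $p,v\in\R^J$ put
\[
S(p,v)=\{x\in\R^J:\ x\ge0,\ Ax=Ap,\ \ip{x}{v^2}\ge\ip{p}{v^2}\}.
\]
To treat both problems together, \emph{we set $\varepsilon=0$ whenever the lasso is considered.}

\begin{Lemma}\label{lem:phase}
Let $A\in\C^{m\times N}$, $\sigma>0$ and $v\in\R^J$ satisfy
\begin{equation}\label{eq:eigen}
(A^*Az)_j=\sigma^2z_j\quad(j\in J,\ z\in\{\one,v\}),\qquad |(A^*A\one)_j|<\sigma^2\quad(j\notin J).
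\end{equation}
Consider basis pursuit with $\varepsilon\ge0$, or the lasso with $\lambda<\sigma/\sqrt n$. Put $\theta=\varepsilon/(\sigma\sqrt n)$. Let $\rho\in\R^J$ be such that $p=\rho-\theta\one\ge0$, and define
\[
y_t=A\big(\rho\,(\one+itv)\big),\qquad 0\le t\le1.
\]
Then the solution sets at $y_t$ are nonempty and uniformly bounded. Every cluster point of minimizers at $y_t$ as $t\to0$, $t>0$, lies in $S(p,v)$.
\end{Lemma}

\begin{proof}
Put $z_t=\one+itv$, $u_t=\sigma^{-2}Az_t$ and $g_t=A^*u_t$. By \eqref{eq:eigen}, $g_t=z_t$ on $J$, and so $\|Az_t\|=\sigma\|z_t\|$ and $\|u_t\|=\|z_t\|/\sigma$. Let
\[
\theta_t=\frac{\varepsilon}{\sigma\|z_t\|}\le\theta,\qquad p_t=\rho-\theta_t\one\ge0.
\]
The residual $y_t-A(p_tz_t)=\theta_tAz_t$ has norm $\varepsilon$. Thus $p_tz_t$ is a competitor in either problem, which proves the first assertion. Moreover,
\begin{equation}\label{eq:pairing}
\ip{y_t}{u_t}=\sum_{j\in J}\rho_j|z_{t,j}|^2=\sum_{j\in J}p_{t,j}|z_{t,j}|^2+\varepsilon\|u_t\|.
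\end{equation}

Let $t>0$ be so small that $|g_{t,j}|\le1$ for $j\notin J$ and, for the lasso, $\lambda\|u_t\|<1$. Let $x$ be a minimizer at $y_t$, and define
\[
\Delta_t(x)=-\re\ip{y_t-Ax}{u_t}+\begin{cases}\varepsilon\|u_t\|&\text{for basis pursuit},\\ \lambda^{-1}\|y_t-Ax\|&\text{for the lasso}.\end{cases}
\]
By the Cauchy-Schwarz inequality, $\Delta_t(x)\ge0$. We compare the objective values of $x$ and $p_tz_t$, and use $\ip{x}{g_t}=\ip{y_t}{u_t}-\ip{y_t-Ax}{u_t}$ together with \eqref{eq:pairing}. In both problems this gives
\begin{equation}\label{eq:key}
\|x\|_1-\re\ip{x}{g_t}+\Delta_t(x)\le\sum_{j\in J}p_{t,j}\big(|z_{t,j}|-|z_{t,j}|^2\big)\le-\frac{t^2}2\sum_{j\in J}p_{t,j}v_j^2.
\end{equation}
The last step uses $|z_{t,j}|^2=1+t^2v_j^2$ and $|z_{t,j}|\le1+t^2v_j^2/2$. On the other hand,
\[
\|x\|_1-\re\ip{x}{g_t}\ge\sum_j|x_j|\big(1-|g_{t,j}|\big)\ge-\frac{t^2}2\sum_{j\in J}|x_j|v_j^2.
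\]
Consequently,
\begin{equation}\label{eq:second}
\sum_{j\in J}|x_j|v_j^2\ge\sum_{j\in J}p_{t,j}v_j^2.
\end{equation}

Now let $x$ be a cluster point as $t\to0$. Passing to the limit in \eqref{eq:key} shows that the nonnegative quantities $\|x\|_1-\re\ip{x}{g_0}$ and $\Delta_0(x)$ both vanish. Since $g_0=1$ on $J$ and $|g_0|<1$ elsewhere, $x$ is real, nonnegative and supported in $J$. For basis pursuit, $\Delta_0(x)=0$ and $\|y_0-Ax\|\le\varepsilon$ force $y_0-Ax=\varepsilon u_0/\|u_0\|=\theta A\one$. For the lasso, $\lambda\|u_0\|<1$ forces $y_0-Ax=0$. In both cases $Ax=Ap$. Finally, $p_t\to p$, so \eqref{eq:second} yields $\ip{x}{v^2}\ge\ip{p}{v^2}$.
\end{proof}

Below, $A$, $\rho$ and $v$ will be computable and $\|y_0\|<1$. Taking $t=2^{-k}$ for all large $k$ then gives a computable sequence in the unit ball as required in Lemma~\ref{lem:nonapprox}, even if $\varepsilon$ or $\lambda$ is not computable.

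\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $d=N-m+1$, $n=d+2$ and $J=\{1,\dots,n\}$. Choose distinct unit vectors $c_j=(c_{j1},c_{j2})$, $j\le d$, with positive rational coordinates. For a small rational $\eta>0$ define, for $s=1,2$ and $j\le d$,
\[
b^s=e_{d+s}-\eta\sum_{l=1}^dc_{ls}e_l,\qquad
p^j=\frac{e_j+\eta c_{j1}e_{d+1}+\eta c_{j2}e_{d+2}}{1+\eta c_{j1}+\eta c_{j2}},\qquad
v^j=\sqrt{c_{j1}}\,b^1+\sqrt{c_{j2}}\,b^2.
\]
Let the rows of $W\in\R^{3\times n}$ be the Gram-Schmidt orthonormalization of $\one,b^1,b^2$, and set
\[
A=\sigma\begin{pmatrix}W&0\\0&I_{m-3}\end{pmatrix}\in\R^{m\times N}.
\]
This matrix is computable, $AA^*=\sigma^2I$, and \eqref{eq:eigen} holds for each $v^j$.

The set $\{x\in\R^J:x\ge0,\ \ip x\one=1,\ \ip x{b^1}=\ip x{b^2}=0\}$ is the simplex with vertices $p^1,\dots,p^d$. In particular, $Wp^j$ does not depend on $j$. We have
\[
\ip{p^j}{(v^\ell)^2}=\eta\ip{c_j}{c_\ell}+O(\eta^2),
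\]
and for small $\eta$ this is maximal only at $j=\ell$. It follows that
\begin{equation}\label{eq:vertex}
S(\tau p^\ell,v^\ell)=\{\tau p^\ell\}\qquad\text{for all }\tau>0\text{ and }\ell\le d.
\end{equation}
Put $\kappa=\|Wp^1\|$ and $\varrho=\rad(p^1,\dots,p^d)$. As $\eta\to0$, we have $p^j\to e_j$, and the row space of $W$ tends to the span of $e_1+\dots+e_d$, $e_{d+1}$ and $e_{d+2}$. Hence $\kappa\to d^{-1/2}$, and \eqref{eq:simplex} gives $\varrho/\kappa\to\sqrt{d-1}=\sqrt{N-m}$. Fix $\eta$ such that \eqref{eq:vertex} holds and $\varrho/\kappa>R$. This determines $A$ independently of $\varepsilon$ and $\lambda$.

Given the problem and its parameter, choose a rational $\tau$ with
\[
\frac{(1-\varepsilon)R}{\sigma\varrho}<\tau<\frac{1-\varepsilon}{\sigma\kappa}.
\]
For rational $\alpha>\theta$ put $\rho^\ell=\tau p^\ell+\alpha\one$. The vector $A\rho^\ell$ does not depend on $\ell$. Its norm is at most $\tau\sigma\kappa+\alpha\sigma\sqrt n$, which is less than $1$ for $\alpha$ close to $\theta$. Lemmas~\ref{lem:nonapprox} and \ref{lem:phase} show that the barrier is at least $\rad(S_1,\dots,S_d)$, where
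\[
S_\ell=S\big(\tau p^\ell+(\alpha-\theta)\one,\,v^\ell\big).
\]
The elements of $S_\ell$ are nonnegative with coordinate sum $\tau+(\alpha-\theta)n$. By compactness and \eqref{eq:vertex}, $S_\ell$ therefore shrinks to $\{\tau p^\ell\}$ as $\alpha\downarrow\theta$. Thus the barrier is at least $\tau\varrho>(1-\varepsilon)R/\sigma$.
\end{proof}

For Fourier matrices we take $J$ to be a subgroup and use all translates of one vector $v$.

\begin{Lemma}\label{lem:pattern}
Let $H\le G$ have order $n$, let $\pi:\widehat G\to\widehat H$ be the restriction map, and write $\Omega_l=\Omega\cap\pi^{-1}(l)$. Suppose that $l,a,b\in\widehat H$ satisfy
\[
|\Omega_l|=|\Omega_{l\pm a}|=|\Omega_{l\pm b}|=d\ge1,\qquad\Omega_{l\pm(a+b)}=\emptyset,
\]
and that $\Omega_l-\Omega_l$ generates $\ker\pi$. Put $\sigma=\sqrt{nd/N}$. Then $E_{\bp}(F_\Omega)\ge(1-\varepsilon)/(2\sigma)$ for $\varepsilon\in[0,1)$, and $E_{\la}(F_\Omega)\ge1/(2\sigma)$ for $\lambda<\sqrt{d/N}$.
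\end{Lemma}

\begin{proof}
Translating $\Omega$ amounts to multiplying signals by a character. This is a computable isometry for both norms, so we may assume $l=0$ and $0\in\Omega_0$. Let $A=F_\Omega$ and $J=H$. For $s\in\widehat H$, let $\psi_s$ be the corresponding character of $H$, extended by zero. Orthogonality of characters gives
\begin{equation}\label{eq:characters}
A\psi_s=\frac n{\sqrt N}\sum_{k\in\Omega_s}e_k,\qquad A^*A\psi_s=\frac nN\sum_{k\in\Omega_s}\chi_k.
\end{equation}
If $g\notin H$, then some $k\in\Omega_0$ has $\chi_k(g)\ne1=\chi_0(g)$, because $\Omega_0$ generates $\ker\pi$. Hence \eqref{eq:eigen} holds for every real $v$ on $H$ with frequencies in $\{\pm a,\pm b\}$.

Let $U=\{s\in\widehat H:\Omega_s\cup\Omega_{-s}\ne\emptyset\}$. Then $0\in U=-U$ and $a+b\notin U$. Choose
\[
v=\begin{cases}\re\psi_a,&2a\notin U,\\ \re\psi_b,&2a\in U,\ 2b\notin U,\\ \re\psi_a+\re\psi_b,&2a,2b\in U.\end{cases}
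\]
Let $w$ be obtained from $v^2$ by deleting all frequencies in $U$. Then $w$ is real, $Aw=0$ and $\ip w\one=0$. The Fourier coefficients of $v$ are nonnegative, so $w$ has a positive coefficient at $2a$, $2b$ or $a+b$, respectively. In each case $w$ has at most four frequencies, whence
\begin{equation}\label{eq:flat}
0<\|w\|_\infty\le2\|w\|/\sqrt n.
\end{equation}
Let $v_h,w_h$ be the translates by $h\in H$, and note that $\sum_hw_h=0$. If $z\in\R^H$ and $Az=0$, then the Fourier coefficients of $z$ vanish on $U$ by \eqref{eq:characters} and conjugate symmetry. For such $z$ we thus have $\ip z{v_h^2}=\ip z{w_h}$.

Choose rationals $\alpha,\beta>0$ with $\alpha\sigma\sqrt n<1$ and $\beta\|w\|_\infty\le\alpha-\theta$. Put $\rho_h=\alpha\one+\beta w_h$ and $p_h=\rho_h-\theta\one\ge0$. Then $A\rho_h=\alpha A\one$ is independent of $h$ and has norm less than $1$. Taking $z=x-p_h$ above, we see that every $x\in S(p_h,v_h)$ satisfies
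\[
\ip x{w_h}\ge\ip{p_h}{w_h}=\beta\|w\|^2.
\]
For every $q\in\C^N$ there is $h$ with $\re\ip q{w_h}\le0$, and then $\dist(q,S(p_h,v_h))\ge\beta\|w\|$. By Lemmas~\ref{lem:nonapprox} and \ref{lem:phase}, the barrier is at least $\beta\|w\|$. We may take $\beta$ arbitrarily close to $(1-\varepsilon)/(\sigma\sqrt n\|w\|_\infty)$, and \eqref{eq:flat} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
(1) If $\Omega$ is a coset, then $|\sum_{k\in\Omega}\chi_k(g)|\in\{0,|\Omega|\}$ for all $g$. Any two columns are thus orthogonal or linearly dependent, and Theorem~\ref{thm:positive}(iii), proved independently below, applies. Otherwise, let $k\in\Omega$ be a center of symmetry. The set $\Omega-k$ contains $0$ and is closed under negation, but is not a subgroup. Hence it contains $a,b$ with $\pm(a+b)\notin\Omega-k$. Apply Lemma~\ref{lem:pattern} with $H=G$, $l=k$ and $d=1$.

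(2) Put $\delta=\bar m/N$. Let $q\ge2$ be the power of two with $1/2<q\delta\le1$. The subgroup $H=q\Z_N$ has order $n=N/q\in[\bar m,2\bar m)$, and $\pi$ is reduction modulo $n$. Call a residue class \emph{paired} if $\Omega$ meets it in exactly two frequencies and these differ by an odd multiple of $n$. Such a difference generates $\ker\pi$.

A class misses $\Omega$ with probability $(1-\delta)^q\ge1/4$. It is paired with probability $(q/2)^2\delta^2(1-\delta)^{q-2}\ge1/64$. Different classes are independent. Hence five consecutive classes show the pattern (empty, paired, paired, paired, empty) with probability at least $2^{-22}$. There are $\lfloor n/5\rfloor\ge\bar m/10$ disjoint blocks of five classes, so the pattern occurs with probability at least $1-e^{-c\bar m}$, where $c=2^{-22}/10$. In that event Lemma~\ref{lem:pattern} applies with $a=b=1$, $d=2$ and $\sigma^2=2n/N<4\bar m/N$.
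\end{proof}

\subsection{Proof of Computability}\label{sec:positive}
We first put both problems into a common form. Let $a_1,\dots,a_N$ be the columns of $A$. For basis pursuit with $\varepsilon=0$, put $B_0=0\in\C^{m\times m}$ and $B_j=a_j$. For the lasso, put $B_0=I_m$ and $B_j=a_j/\lambda$. On the sum $Y$ of the ranges of the $B_j$, consider the norm
\begin{equation}\label{eq:atomic}
f(y)=\min\Big\{\sum_{j=0}^N\|\xi_j\|:\ \sum_{j=0}^NB_j\xi_j=y\Big\},
\end{equation}
where $\xi_0$ is an $m$-vector and $\xi_1,\dots,\xi_N$ are scalars. The minimizers correspond to those of the original problems through $x_j=\xi_j$ and $x_j=\xi_j/\lambda$, respectively.

By the Hahn-Banach theorem there is $u\in Y$ with $\re\ip yu=f(y)$ and $\|B_j^*u\|\le1$ for all $j$. Every minimizer $\xi$ then satisfies $\re\ip{\xi_j}{B_j^*u}=\|\xi_j\|$. With $p_j=\|\xi_j\|$ this means
\begin{equation}\label{eq:dual}
\xi_j=p_jB_j^*u,\qquad\text{and}\qquad\|B_j^*u\|=1\ \text{ if }p_j>0.
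\end{equation}
Thus a minimizer is determined by its \emph{weight vector} $p$, and the set $\Pi(y)$ of these vectors is compact and convex. Moreover,
\begin{equation}\label{eq:moment}
M(p)u=y\quad\text{for }p\in\Pi(y),\qquad\text{where }M(p)=\sum_{j=0}^Np_jB_jB_j^*.
\end{equation}

\begin{Lemma}\label{lem:monotone}
Let $p\in\Pi(y)$ and $p'\ge0$. If $\sum_jp'_j=f(y)$ and $M(p')-M(p)$ is positive semidefinite, then $p'\in\Pi(y)$.
\end{Lemma}

\begin{proof}
The range of $M(p')$ contains that of $M(p)$, so $y=M(p')w$ for some $w$. Put $s=\ip yw=\sum_jp'_j\|B_j^*w\|^2$. Expanding $y$ by the minimizer with weights $p$ gives
\[
s\le\sum_jp_j\|B_j^*w\|\le\sqrt{f(y)\ip{M(p)w}w}\le\sqrt{f(y)s},
\]
so $s\le f(y)$. The vector $\xi'$ with $\xi'_j=p'_jB_j^*w$ is feasible in \eqref{eq:atomic}, so $\sum_jp'_j\|B_j^*w\|\ge f(y)$. Hence
\[
\sum_jp'_j\big(\|B_j^*w\|-1\big)^2\le s-2f(y)+f(y)\le0.
\]
It follows that $\|\xi'_j\|=p'_j$ for all $j$, and $\xi'$ is a minimizer.
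\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
In case (i) we work over $\R$. Taking real parts shows that real minimizers are also minimizers over $\C$.

\textbf{Part 1: A continuous selection for \eqref{eq:atomic}.}
Define the linear functional $T(p)=p_0$ in case (i), and $T(p)=\tr M(p)$ in cases (ii) and (iii). Among the maximizers of $T$ on $\Pi(y)$, let $p^+(y)$ be the one of least Euclidean norm. Let $\xi^+(y)$ be the corresponding minimizer.

Let $y_k\to y$ in $Y$. The vectors $\xi^k=\xi^+(y_k)$ are bounded, and we pass to any convergent subsequence. Its limit $\xi$ is a minimizer at $y$, because $f$ is continuous. We must show that $\xi$ equals $\xi^+:=\xi^+(y)$. This is clear if $y=0$, so assume $y\ne0$ and take $u\ne0$ as in \eqref{eq:dual}. Let $p^k,p,p^+$ be the weight vectors of $\xi^k,\xi,\xi^+$. We claim that
\begin{equation}\label{eq:shift}
\tilde p^k:=p^k+\tfrac12(p^+-p)\in\Pi(y_k)\qquad\text{for large }k.
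\end{equation}
Note that $\sum_j\tilde p^k_j=f(y_k)$, and that $\tilde p^k\ge0$ for large $k$.

In case (i), the vector $\tilde\xi^k=\xi^k+\frac12(\xi^+-\xi)$ is feasible at $y_k$. For $j\ge1$ and large $k$ we have $|\xi_j^k-\xi_j/2|=p^k_j-p_j/2$, since the scalars are real. Also $\|\xi_0^+-\xi_0\|\le p_0^+-p_0$, by \eqref{eq:dual} and the choice of $T$. Hence $\|\tilde\xi^k_j\|\le\tilde p^k_j$ for all $j$. The right-hand sides sum to the optimal value, so equality holds throughout, which proves \eqref{eq:shift}.

In the other cases consider the Hermitian matrix $Z=M(p^+)-M(p)$. It satisfies $\tr Z\ge0$ and, by \eqref{eq:moment}, $Zu=0$. In case (ii) it has rank at most one and is therefore positive semidefinite. In case (iii), choose an orthonormal basis $(\phi_i)$ of $\C^m$ such that each column of $A$ is a multiple of some $\phi_i$. Then $Z$ is diagonal in this basis, and $Z_{ii}=0$ if $\ip u{\phi_i}\ne0$. If $\ip u{\phi_i}=0$, the columns along $\phi_i$ have weight zero in both $p$ and $p^+$, so $Z_{ii}=(p_0^+-p_0)\|B_0\|^2$. All nonzero eigenvalues of $Z$ thus coincide, and $Z$ is again positive semidefinite. Lemma~\ref{lem:monotone} now gives \eqref{eq:shift}.

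Since $p^k$ maximizes $T$ on $\Pi(y_k)$, \eqref{eq:shift} implies $T(p^+)\le T(p)$. Hence $p$ maximizes $T$ on $\Pi(y)$, and $\tilde p^k$ maximizes $T$ on $\Pi(y_k)$. The least-norm rule gives $\|p^+\|\le\|p\|$ and $\|p^k\|\le\|\tilde p^k\|$. In the limit, $\|p\|\le\|(p+p^+)/2\|$. Strict convexity yields $p=p^+$, and so $\xi=\xi^+$.

\textbf{Part 2: Basis pursuit with $\varepsilon>0$.}
Let $f$ be the norm belonging to $\varepsilon=0$. For feasible $y$, the set $\{z\in Y:\|z-y\|\le\varepsilon\}$ is a Euclidean ball in $Y$ whose center and radius depend continuously on $y$. The norm $f$ has a unique minimizer $z(y)$ on this ball. This is clear if the ball contains $0$. Otherwise, the midpoint of two distinct minimizers would be an interior point and could be moved towards $0$. By uniqueness and compactness, $z(y)$ is continuous. Composing it with the selection from Part~1 gives a continuous selection of $\Xi_{\bp}(A,\cdot)$.

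\textbf{Part 3: Computability.}
The selections are continuous on closed domains, so their graphs are closed. The graphs are defined by first-order formulas over ordered fields with parameters in $\R_c$. We use two standard facts from \cite{BCR}. First, such formulas define semialgebraic sets and have the same truth value over $\R_c$ and over $\R$ (Tarski-Seidenberg, Section~5.2). Second, a closed semialgebraic set over a real closed field is a finite union of sets given by finitely many non-strict polynomial inequalities (Theorem~2.7.2).

Each graph therefore has the form $\bigcup_i\bigcap_j\{g_{ij}(y,x)\ge0\}$, where the polynomials $g_{ij}$ have computable coefficients. The selected minimizer is the unique zero of
\[
x\mapsto h(y,x)=\min_i\max_j\max\{-g_{ij}(y,x),0\}.
\]
It satisfies $\|x\|\le C\|y\|$ for a fixed integer $C$, so we can compute a box containing it. For $k=1,2,\dots$, divide the box into cubes of side $2^{-k}$. Discard the cubes on which interval arithmetic, with $y$ and the coefficients taken to precision $2^{-k}$, certifies $h>0$. The zero is never discarded, and by compactness the diameter of the remaining set tends to $0$. We stop when it is below the requested precision.
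\end{proof}

\subsection{Proof of the Exact Barriers}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Part 1: Lower bounds.}
Take $y=e_1$ and a matrix whose only nonzero row is the first one, $a\ge0$, with a unique largest entry $a_j$. Then $\|Ax\|\le a_j\|x\|_1$, with equality only for multiples of $e_j$. The unique basis pursuit solution is therefore $(1-\varepsilon)e_j/a_j$. The unique lasso solution is $e_j/a_j$ if $a_j>\lambda$, and $0$ if $a_j<\lambda$. We apply Lemma~\ref{lem:nonapprox} along $t=2^{-k}$, for large $k$.

If $K\ge\sqrt2\lambda$, then $n\ge2$, and we use the rows
\[
a^\ell_t=\lambda(1+t)e_\ell+\lambda(1-2t)\sum_{j\le n,\ j\ne\ell}e_j,\qquad\ell=1,\dots,n.
\]
For $t\le1/4$ we have $(1+t)^2+(1-2t)^2\le2$, so their norms are at most $\lambda\sqrt n\le K$. They have a common limit, and the lasso solutions tend to $e_\ell/\lambda$. By \eqref{eq:simplex}, $E_{\la}[K]\ge\lambda^{-1}\sqrt{1-1/n}$. If $K>\lambda$, the two rows $\lambda(1\pm t)e_1$ give solutions tending to $e_1/\lambda$ and $0$, so $E_{\la}[K]\ge1/(2\lambda)$.

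For basis pursuit, use $a_t^1,a_t^2$ with $n$ replaced by $2$ and $\lambda$ by a rational $\gamma\in(0,K/\sqrt2)$. This gives $E_{\bp}[K]\ge(1-\varepsilon)/(\sqrt2\gamma)$, and $\gamma$ can be arbitrarily small.

\textbf{Part 2: Upper bounds.}
If $K\le\lambda$, then $\|y\|\le\lambda\|x\|_1+\|Ax-y\|$ for all $x$, so $0$ is always a lasso solution. Let $K>\lambda$, denote the claimed value by $\varrho$, and fix an input $(A,y)$. The vector $u$ in \eqref{eq:dual} satisfies $\|u\|\le1$, so $\|A^*u\|\le K$. Hence $J=\{j:|(A^*u)_j|=\lambda\}$ has at most $n$ elements. By \eqref{eq:dual} and $f(y)\le\|y\|\le1$,
\[
\Xi_{\la}(A,y)\subseteq\lambda^{-1}\operatorname{conv}\big(\{0\}\cup\{s_je_j:j\in J\}\big),\qquad s_j=(A^*u)_j/\lambda.
\]
For $|J|\le1$ this set lies in a ball of radius $1/(2\lambda)$. For $|J|\ge2$ it lies in the ball of radius $\lambda^{-1}\sqrt{1-1/|J|}$ around the mean of its nonzero vertices. Both radii are at most $\varrho$.

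Let $\varrho<r'<r$. The lasso solution map has a closed graph and bounded range. Each input thus has a neighborhood on which all solutions lie in one ball of radius $r'$. Cover the compact input domain by finitely many such neighborhoods, with ball centers $q_i$, and take a subordinate partition of unity $(\varphi_i)$. By convexity, the continuous function $\sum_i\varphi_iq_i$ is within $r'$ of every solution at every input. ReLU networks are uniformly dense in the continuous functions on a compact set \cite{LLPS}, and this remains true with rational weights. Approximating within $r-r'$ gives the required network, which is continuous and Borel-Turing computable.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Iterative Algorithms for a Fixed Operator}
It was observed in \cite{BFK} that iterative solvers have no effective stopping criterion valid for all operators. By Theorem~\ref{thm:fourier} and Remark~\ref{rem:meaning}, adapting the solver and the criterion to the operator does not help.

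\begin{Corollary}
Let $\Omega$ be a symmetric mask that is not a coset, let $\varepsilon\in[0,1)$, and let $r<(1-\varepsilon)/2$. No Turing machine, given approximations of an arbitrary computable $y$ with $\|y\|\le1$, always stops at a vector within distance $r$ of $\Xi_{\bp}(F_\Omega,y)$.
\end{Corollary}

\subsection{Summary and Outlook}
For real data, the non-approximability of basis pursuit and the lasso is caused entirely by the variation of the operator. For complex data it occurs for individual operators, starting exactly at three measurements. The two behaviors can be seen on the same Walsh-Hadamard matrix.

Our lower bounds are worst-case statements. The hard inputs accumulate at a measurement vector with several minimizers, so there is no conflict with recovery guarantees for sufficiently sparse signals. For fixed operators the lasso bounds are proved only in the stated ranges of $\lambda$. The constant $c$ in Theorem~\ref{thm:fourier} is very small and has not been optimized, and Theorem~\ref{thm:positive} gives no bound on the running time. The classification of non-symmetric masks remains open; Lemma~\ref{lem:pattern} and Theorem~\ref{thm:positive} provide a sufficient condition on each side.

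\end{document}
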